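# Who Sees an Out-of-Favour Advert - Blind Spots of Thompson Sampling with State Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edwards & Leslie (2020) choose sets of adverts by Thompson sampling from independent Beta beliefs, and give a condition under which every advert is displayed infinitely often. We ask to whom it is displayed. We prove that an advert's audience can collapse onto a single topic preference vector, even though users' vectors are independent and have full support. The advert is then tested forever, beliefs about it converge to the wrong weights, and no estimator can reliably recover the right ones from the infinite click log. As a result the method has linear Bayesian regret under its own prior, for any numbers of topics and slots, provided there are at least as many adverts as topics and slots together. With one slot, its expected regret is linear on all but a vanishing fraction of large random catalogues. Inflating the sampling variance by a constant factor does not help.

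**Keywords:** multi-armed bandits, contextual bandits, Thompson sampling, approximate inference, incomplete learning

## 1 Introduction

We study the long run behaviour of the advert selection method of Edwards & Leslie (2020). Each user has a hidden topic, and the publisher sees only a distribution over topics, the *topic preference vector*. Each advert has an unknown click probability, or *weight*, for each topic. The method holds an independent Beta belief about each weight, shares each response among the topics, and explores by Thompson sampling.

That paper makes two observations about learning. A lone advert's weights cannot be identified if everyone who sees it has the same preference vector. Also, under a condition on the users, every advert is displayed infinitely often. Between these lies a question which does not appear to have been asked: *to whom* is an advert displayed? The policy picks the audience, so variety among users need not produce variety in the audience.

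Consider a search for "guitar", with topics electric and acoustic and a single slot. Two adverts have weights $(0.3,0.1)$ and $(0.1,0.3)$. A third has weights $(0.36,0.02)$, so it is the best choice whenever electric has probability above $4/7$.

Suppose the third advert is believed to have weights near $(0.19,0.19)$. It comes closest to winning for a user with vector $(1/2,1/2)$, for whom its rivals offer $0.2$, so its rare displays go to such users. They click with probability $0.19$, just as predicted. Each display adds about half an observation to each topic. The belief therefore tightens around the wrong value, and a display to anybody else becomes still less likely.

We call this a *blind spot*. The main contributions of this paper are as follows. We:

- Give a geometric condition under which the audience collapses with positive probability from any Beta priors, while all other adverts are also being learnt (Theorem 4.2).
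- Show that the click log then contains only a finite amount of information about which topics the advert suits.
- Prove linear Bayesian regret for $n$ topics, $m$ slots and any $k\ge n+m$ adverts. The fraction of attainable clicks collected can be arbitrarily small (Theorem 5.2).
- Prove that, with one slot, a large random catalogue has a harmful blind spot with probability tending to one (Theorem 5.3).

Section 2 discusses related work and Section 3 states the model. Section 4 gives the collapse theorem, Section 5 shows how widely it applies, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

Incomplete learning by *greedy* policies is well known in control and pricing (Lai & Robbins 1982, Harrison et al. 2012, den Boer & Zwart 2014). Actions settle at a point where a wrong model predicts correctly. Slivkins et al. (2025) characterise this failure for finite structured bandits. Our self-confirming belief is an instance of the same idea. The usual remedies are deliberate exploration or diverse contexts (Bastani et al. 2021). Here the policy explores forever and the contexts fill the simplex, and it is the exploratory displays themselves that settle at the uninformative point.

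For Thompson sampling with approximate inference, the closest results are those of Phan et al. (2019) and, for linear bandits, Huang et al. (2024). They obtain linear regret from approximations constructed for that purpose. Hamidi & Bayati (2020) show that linear Thompson sampling with a mismatched model can have linear regret for a time exponential in the dimension. Our results concern a published update with a correct likelihood and prior, and hold for all time in any fixed dimension. Independent beliefs are common in advertising (Graepel et al. 2010, Chapelle & Li 2011), and their effect on exploration has been studied experimentally by Riquelme et al. (2018).

The update is a quasi-Bayes or online expectation maximisation recursion (Smith & Makov 1978, Cappé & Moulines 2009, Larsen et al. 2010). We use the known fact that its mean step is a rescaled likelihood gradient. Our stability arguments are of the standard lock-in type from stochastic approximation (Borkar 2002), and our likelihood ratio argument follows the idea of Kakutani (1948). The new step is to identify the audience by large deviations and to show that it sustains the belief which produced it.

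## 3 Problem Formulation

### 3.1 Users and Clicks

There is a set $\mathcal A$ of $k$ adverts, and advert $b$ has weights $w_b\in(0,1)^n$, where $n\ge2$. In round $t$ a user arrives with an observed vector $q_t$ in the probability simplex $\Delta$ and a hidden topic $x$ drawn from $q_t$.

The $q_t$ are independent with law $\nu$. We assume that $\nu$ has a positive continuous density on the interior of $\Delta$, possibly mixed with atoms at the vertices $e_1,\dots,e_n$. This includes the Dirichlet laws simulated by Edwards & Leslie (2020). With an atom at every vertex, the hypothesis of their infinite exploration theorem also holds.

The user is shown a list $A$ of $m$ adverts and examines them in order, stopping at the first click. An examined advert $b$ is clicked independently with probability $w_{b,x}$. This is the Probabilistic Click Model, with click through rate
$$\mathrm{CTR}(A,q)=1-\sum_x q_x\prod_{b\in A}(1-w_{b,x}).$$
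For $m=1$ it coincides with the Threshold Click Model of the same paper. The regret is
$$R_T=\sum_{t\le T}\Big[\max_A\mathrm{CTR}(A,q_t)-\mathrm{CTR}(A_t,q_t)\Big].$$

### 3.2 Set Selection

For a list $P$, let $r_P(q)\in\Delta$ have entries proportional to $q_x\prod_{b\in P}(1-w_{b,x})$. This is the law of the topic given that $P$ has been ignored. The map $r_P$ is a bi-Lipschitz bijection of $\Delta$.

The sequential algorithm SEQ fills one slot at a time. Having chosen $P$, it adds the remaining advert with the largest $r_P(q)\cdot w_b$.

### 3.3 Inference and Exploration

The belief about $w_{b,x}$ is $\mathrm{Beta}(\alpha_{b,x},\beta_{b,x})$, with count $N_{b,x}=\alpha_{b,x}+\beta_{b,x}$ and mean $\mu_{b,x}=\alpha_{b,x}/N_{b,x}$. Fix $\tau>0$. Each round proceeds as follows.

1. Draw independent indices $\tilde w_{b,x}\sim\mathrm{Beta}(\tau\alpha_{b,x},\tau\beta_{b,x})$, and run SEQ with $\tilde w$ in place of $w$.
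2. Let $y_b\in\{0,1\}$ indicate a click on $b$. Compute $\tilde q\in\Delta$ with
$$\tilde q_x\propto q_{t,x}\prod_{b\text{ examined}}\mu_{b,x}^{y_b}(1-\mu_{b,x})^{1-y_b}.$$
3. Set $z=\tilde q$ (the deterministic update), or $z=e_{\tilde x}$ with $\tilde x\sim\tilde q$ (the sampled update).
4. For each examined $b$, add $z_xy_b$ to $\alpha_{b,x}$ and $z_x(1-y_b)$ to $\beta_{b,x}$.

Both updates are due to Edwards & Leslie (2020), whose Algorithm 4 is the deterministic update with $\tau=1$. Taking $\tau<1$ inflates the sampling variance. All our results hold for either update, any $\tau>0$ and any Beta priors.

## 4 Blind Spots

### 4.1 Definition

Split $\mathcal A$ into one advert $a$, a set $B$ of at least $m$ adverts in regular use, and a set $D$ of dominated adverts. Let $S(q)$ be the list chosen by SEQ from $B$ with the true weights. An outside advert with index vector $v$ wins the slot after $P$ by the margin
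$$g(v;q,P)=r_P(q)\cdot v-\max_{b\in B\setminus P}r_P(q)\cdot w_b .$$

Let $\mathcal E$ be the set of triples $(v,q,P)$ such that $v\in[0,1]^n$, $g(v;q,P)\ge0$, and $P$ is an initial segment of $S(q)$ of length $0,\dots,m-1$ under some way of breaking ties. This compact set lists the ways in which an outside advert can get displayed. Write $\mathrm{kl}$ for the Bernoulli Kullback-Leibler divergence.

**Definition 4.1 (Blind spot).** *Advert $a$ has a blind spot at an interior point $q^\circ$ of $\Delta$, with belief $\bar\mu\in(0,1)^n$, if the following hold.*

*(B1) SEQ on $B$ meets no tie for $\nu$-almost every $q$, and each $b\in B$ lies in $S(q)$ for some $q$ without ties. If $m\ge2$ then $D$ is empty. If $m=1$ then $q\cdot w_d<\max_{b\in B}q\cdot w_b$ for all $d\in D$ and $q\in\Delta$.*

*(B2) At $q^\circ$ the first $m-1$ choices $P^\circ$ involve no tie. With $r^\circ=r_{P^\circ}(q^\circ)$ and $h=\max_{b\in B\setminus P^\circ}r^\circ\cdot w_b$,*
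$$r^\circ\cdot\bar\mu=r^\circ\cdot w_a<h.$$

*(B3) The cost $J(v)=\sum_x r^\circ_x\,\mathrm{kl}(\bar\mu_x,v_x)$ is minimised over $\mathcal E$ at a single triple, which has the form $(v^*,q^\circ,P^\circ)$.*

Condition (B2) says that users at $q^\circ$ confirm the belief. Condition (B3) says that, once counts have built up in the proportions $r^\circ$, the least unlikely way to be displayed is to such a user. The true weights of $a$ enter only through the number $r^\circ\cdot w_a$, so $a$ may be excellent for other users.

If $m=1$ and $\bar\mu$ is a constant vector, Jensen's inequality gives $v^*=h\mathbf 1$. Then $q^\circ$ minimises $\max_{b\in B}q\cdot w_b$. A supposed all-rounder is thus tried on the user whom the other adverts serve worst.

### 4.2 Collapse of the Audience

**Theorem 4.2.** *Suppose that $a$ has a blind spot, and let $\epsilon>0$. There is an event of positive probability on which the following hold.*

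*(i) Advert $a$ is examined $\Theta(\log T)$ times in the first $T$ rounds. The rounds $t$ in which it is displayed satisfy*
$$|q_t-q^\circ|=O(\log\log t/\log t).$$

*(ii) The beliefs about $B$ converge to point masses at the true weights. The belief about $a$ converges to a point mass within $\epsilon$ of $\bar\mu$.*

*(iii) The average click through rate converges to $\int\mathrm{CTR}(S(q),q)\,\nu(dq)$, as though $a$ did not exist.*

*(iv) Fix any $w_a'\in(0,1)^n$ with $r^\circ\cdot w_a'=r^\circ\cdot w_a$. The exact likelihood ratio of $w'_a$ to $w_a$, computed from the whole history with all other weights known, converges almost surely to a finite positive limit.*

*Proof.* See Appendix C. □

By (iv), re-analysing the log cannot repair the damage. Let $\ell$ be the limit of the likelihood ratio under $w$. Every event $E$ satisfies $\Pr_{w'}(E)\ge\mathbb E_w[\ell\,\mathbb 1_E]$. So an estimator which converges almost surely to $w_a$ when $w_a$ is true also converges to $w_a$ with positive probability when $w'_a$ is true.

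The proof also shows that the probability of the event can be made arbitrarily close to one by informative priors which are accurate for $B$ and centred at $\bar\mu$ for $a$.

## 5 Prevalence of Blind Spots

The next lemma gives a local test. Write $H=\{v\in[0,1]^n:r^\circ\cdot v\ge h\}$.

**Lemma 5.1.** *Suppose that (B1) and (B2) hold, and that SEQ on $B$ begins with $P^\circ$, without ties, for every $q$. Suppose that $n$ adverts of $B\setminus P^\circ$ have affinely independent weight vectors in the hyperplane $r^\circ\cdot v=h$. Let $\Sigma$ be the relative interior of their convex hull. If some strictly positive vector $u$ satisfies*
$$\{v:J(v)\le\min\nolimits_H J\}\subseteq\Sigma+\mathbb Ru,\tag{1}$$
*then (B3) holds.*

*Proof.* See Appendix D. □

In the guitar example $\min_HJ=\mathrm{kl}(0.19,0.2)\le0.000625$. By Pinsker's inequality, any $v$ which costs no more than this has $|v_x-0.19|\le0.025$. Hence $|v_1-v_2|<0.2$, and (1) holds with $u=\mathbf 1$.

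**Theorem 5.2.** *Let $n\ge2$, $m\ge1$, $k\ge n+m$ and $\epsilon\in(0,1)$. There is a non-empty open set of weights on which some advert $a$ has a blind spot, $w_{a,x}>1-\epsilon$ for all $x<n$, and every list without $a$ has click through rate below $\epsilon$.*

*Consequently, if the weights are drawn from any law giving positive probability to every non-empty open set, then*
$$\liminf_{T\to\infty}\mathbb E[R_T]/T>0 .$$

*Proof.* See Appendix D. □

The theorem applies when the weights are drawn from the algorithm's own prior. It also covers the first set of experiments of Edwards & Leslie (2020) under the Probabilistic Click Model, where $(n,k,m)$ is $(5,20,2)$ or $(10,40,3)$. With their contexts, there are instances where the long run click through rate is below $\epsilon$ with positive probability, although always displaying $a$ would achieve at least $(1-\epsilon)(1-1/n)$.

For comparison, with $m=1$ the model is a linear bandit in dimension $kn$. Sampling from the exact posterior then has Bayesian regret $O(\sqrt T\log T)$ for fixed $k$ and $n$ (Russo & Van Roy 2014). The linear regret is therefore caused by the approximation.

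Theorem 5.2 uses specially chosen weights. In large catalogues no such choice is needed.

**Theorem 5.3.** *Fix $n\ge2$, let $m=1$, and draw the weights independently from a fixed Beta distribution. With probability tending to one as $k\to\infty$, some advert has a blind spot and is the unique best advert on an open set of users. For every such catalogue, $\liminf_T\mathbb E[R_T\mid w]/T>0$.*

*Proof.* See Appendix D. □

## 6 Discussion

Infinite exploration and varied users are not enough for this method to learn. A response from a user of uncertain topic tightens the belief about every weight, although it measures only one combination of them. Thompson sampling then returns to the same kind of user and measures the same combination again. The resulting loss is invisible to a calibration check, because the click rate is predicted correctly for the users who see the advert. A publisher would have to monitor the spread of each advert's audience to notice it.

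The results have limits. They are asymptotic, and from a diffuse prior we show only that collapse has positive probability, so they do not conflict with good performance in finite simulations. We have not shown that a blind spot is necessary for linear regret. Theorem 5.3 is for one slot, and we have not treated the Threshold Click Model with several slots.

## A Derivations for the Update

For an examined advert, suppressing its label,
$$\mu_x'-\mu_x=\frac{z_x(y-\mu_x)}{N_x+z_x}=\frac{z_x(y-\mu_x)}{N_x}+O(N_x^{-2}).\tag{2}$$
Under both updates $\sum_xz_x=1$, and $z$ has mean $\tilde q$ given the response.

**Last slot.** Condition on the last advert being examined. Let $\pi$ be its true conditional click probability. Let $r$ be the vector $r_P(q)$ computed with belief means in place of weights, where $P$ is the rest of the list, and put $p=r\cdot\mu$. Then $\tilde q_x$ is $r_x\mu_x/p$ after a click and $r_x(1-\mu_x)/(1-p)$ otherwise. Hence
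$$\mathbb E[z_x(y-\mu_x)]=r_x\mu_x(1-\mu_x)\frac{\pi-p}{p(1-p)},\qquad 
\mathbb E z_x=r_x\Big[\frac{\pi\mu_x}{p}+\frac{(1-\pi)(1-\mu_x)}{1-p}\Big].\tag{3}$$

**Any slot.** Fix $q$ and $A$, and let $p_\mu(o)$ be the probability of response $o$ under weights $\mu$. Let $\eta_{b,x}=z_x(y_b-\mu_{b,x})$ if $b$ is examined, and $\eta_{b,x}=0$ otherwise. Differentiation gives
$$\mathbb E[\eta\mid o]=V(\mu)\nabla\log p_\mu(o),\qquad V(\mu)=\mathrm{diag}\big(\mu_{b,x}(1-\mu_{b,x})\big).$$
Near $\mu=w$ the response probabilities are bounded below uniformly in $q$. Taylor expansion therefore gives
$$\mathbb E\eta=-V(w)F(q,A)(\mu-w)+O(|\mu-w|^2),\tag{4}$$
where $F(q,A)$ is the Fisher information matrix of the response at $w$. Only the coordinates of adverts in $A$ are involved.

## B Two Lemmas

Both lemmas are standard in kind, and are proved for completeness.

**Lemma B.1.** *Let $W\sim\mathrm{Beta}(\alpha,\beta)$ have count $N$ and mean $\mu$, and put $Z=N\,\mathrm{kl}(\mu,W)$.*

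*(a) $\Pr(Z>s)\le2e^{-s}$.*

*(b) A sum of $n$ independent variables of this form exceeds $s\ge1$ with probability at most $(2s)^ne^{1-s}$.*

*(c) If $\alpha$ and $\beta$ are large enough, the density of $W$ at $v$ is at least $e^{-N\mathrm{kl}(\mu,v)}$.*

*Proof.* Write $W=G/(G+G')$ with independent Gamma variables of shapes $\alpha$ and $\beta$. For $v>\mu$ and $\theta=(v-\mu)/(v(1-v))$,
$$\Pr(W\ge v)\le\mathbb E e^{\theta((1-v)G-vG')}=(v/\mu)^\alpha\big((1-v)/(1-\mu)\big)^\beta=e^{-N\mathrm{kl}(\mu,v)}.$$
The lower tail is symmetric, which gives (a). It follows that $\mathbb Ee^{(1-1/s)Z}\le2s$, and Markov's inequality gives (b).

The density equals
$$\frac{\Gamma(N)\mu^\alpha(1-\mu)^\beta}{\Gamma(\alpha)\Gamma(\beta)}\cdot\frac{e^{-N\mathrm{kl}(\mu,v)}}{v(1-v)}.$$
By Stirling's formula the first factor is asymptotic to $\sqrt{\alpha\beta/(2\pi N)}$, which gives (c). □

**Lemma B.2.** *Let $K$ be symmetric with least eigenvalue $\lambda>0$, and let $0<\theta<\min(\lambda/2,1/4)$. Suppose that $s_0\ge\max(1,\|K\|)$ and*
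$$u_{s+1}=u_s+(-K_su_s+\xi_s)/s,\qquad\|K_s-K\|\le\lambda/2,$$
*for $s=s_0,s_0+1,\dots,s_1-1$. Suppose also that $|u_{s_0}|\le Cs_0^{-1/4}$, and that $X_s=\sum_{s_0\le i<s}\xi_i$ satisfies $|X_s|\le Cs^{3/4}$ for $s\le s_1$. Then $|u_s|\le C's^{-\theta}$ for $s\le s_1$, where $C'$ depends only on $K$, $\theta$ and $C$.*

*Proof.* Put $\hat u_s=u_s-X_s/s$. Then
$$\hat u_{s+1}=(I-K_s/s)\hat u_s-K_sX_s/s^2+X_{s+1}/(s(s+1)),$$
so $|\hat u_{s+1}|\le(1-\lambda/(2s))|\hat u_s|+C''s^{-5/4}$. Since $(s+1)^{-\theta}\ge s^{-\theta}(1-\theta/s)$, induction gives
$$|\hat u_s|\le\max\{C,\,C''/(\lambda/2-\theta)\}\,s^{-\theta}.$$
Adding $|X_s|/s\le Cs^{-1/4}$ completes the proof. □

## C Proof of Theorem 4.2

For $b\in B$, let $\bar n_{b,x}$ be the probability that a user who is shown $S(q)$, with $q\sim\nu$, has topic $x$ and examines $b$. It is positive by (B1).

For a large integer $t_0$, call the beliefs at the start of round $t_0$ *prepared* if the adverts in $D$ still have their priors and
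$$(\alpha_{b,x},\beta_{b,x})=t_0\,\bar n_{b,x}\,(w_{b,x},1-w_{b,x})+O(\log t_0)\quad(b\in B),$$
$$(\alpha_{a,x},\beta_{a,x})=(\log t_0)\,r^\circ_x\,(\bar\mu_x,1-\bar\mu_x)+O(1).$$
We show that prepared beliefs are reached with positive probability. We then show that, starting from them, the conclusions hold with probability tending to one as $t_0\to\infty$.

### C.1 Reaching Prepared Beliefs

In any round, any list has positive probability. It is enough that the indices of its adverts fall in disjoint decreasing intervals above all other indices. Every response also has positive probability.

Suppose first that contexts can be placed exactly at vertices, so that $z=q_t$. Use at most $\log t_0$ rounds, with $a$ in the first slot and adverts of $B$ behind it, to give $a$ the required clicks and refusals for each topic.

Divide the other rounds before $t_0$ among the triples (vertex, list, response). Up to rounding, use the probabilities of the corresponding triples (topic, list, response) under the policy $S$. This gives prepared beliefs.

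The same is true if the finitely many contexts are only close enough to those vertices, which has positive probability. For the deterministic update this follows by continuity. The sampled update draws the intended topics with positive probability.

### C.2 The Invariants

From now on we start from prepared beliefs. Positive constants $c,C$ may change from line to line but do not depend on $t$ or $t_0$. The notation $o(1)$ refers to $t_0\to\infty$, uniformly in $t\ge t_0$.

Let $j_t=\sum_xN_{a,x}$ at the start of round $t$. It rises by one at each examination of $a$. Let $M_t$ count the rounds in $[t_0,t)$ in which an advert outside $B$ is examined. Let $\sigma$ be the first round $t\ge t_0$ at whose start one of the following fails:

- (I1) $|\mu_B-w_B|\le t^{-\gamma}$ and $|N_B/t-\bar n|\le\delta$;
- (I2) $|\mu_a-\bar\mu|\le\delta$ and $|N_a/j_t-r^\circ|\le\delta$;
- (I3) $c_1\log t\le j_t\le C_1\log t$;
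- (I4) $M_t\le(\log t)^{C_2}$.

We choose $\gamma>0$ so that $\theta=2\gamma$ is admissible in both applications of Lemma B.2 below. We then choose $\delta\le\epsilon$ small, then $C_1>1$, $c_1\le1/2$ and $C_2$, and finally $t_0$ large. All four invariants hold at $t_0$.

We will discard finitely many events of probability $o(1)$ and show that $\sigma=\infty$ on what remains.

Call round $t$ *regular* if
$$|\tilde w_{b,x}-\mu_{b,x}|\le\sqrt{\log t/(\tau N_{b,x})}\quad\text{for all }b\in\mathcal A\text{ and all }x.\tag{5}$$
By Lemma B.1(a) and Pinsker's inequality, this fails with conditional probability at most $2kn/t^2$. We discard the event that some round $t\ge t_0$ is irregular. In a regular round before $\sigma$,
$$|\tilde w_B-w_B|\le2t^{-\gamma}=o(1/j_t).\tag{6}$$

We also use the following consequence of Azuma's inequality and a union bound. A martingale with bounded increments, started from zero at index $s_0$, has size at most $s^{3/4}$ at every index $s$, with probability tending to one as $s_0\to\infty$. Whenever we apply this *martingale bound*, increments from round $\sigma$ onwards are set to zero and the failure event is discarded.

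### C.3 The Audience of $a$

By (B3), $v^*$ minimises $J$ on $H$, so $r^\circ\cdot v^*=h$. For $q\ne q^\circ$ near $q^\circ$, SEQ still begins with $P^\circ$, so uniqueness in (B3) gives $g(v^*;q,P^\circ)<0$.

As a function of $r=r_{P^\circ}(q)$, this margin is piecewise linear and vanishes at $r^\circ$. It is therefore locally at most $-c|r-r^\circ|$. Replacing $v^*$ by $v$ adds
$$r\cdot(v-v^*)\le r^\circ\cdot v-h+|r-r^\circ|\,|v-v^*|.$$
Hence there is a neighbourhood $U$ of $(v^*,q^\circ)$ on which
$$g(v;q,P^\circ)\le r^\circ\cdot v-h-c|q-q^\circ|.\tag{7}$$

For $t<\sigma$ define
$$J_t(v)=\tau\sum_xN_{a,x}\,\mathrm{kl}(\mu_{a,x},v_x),\qquad I_t=\min_HJ_t .$$
By (I2) and (B2), $cj_t\le I_t\le Cj_t$.

**Claim.** For small $\delta$ and large $t_0$, suppose that $a$ is displayed immediately after the list $P$ in a regular round $t<\sigma$. Then $|\tilde w_a-\mu_a|\ge c$. If also $J_t(\tilde w_a)\le I_t+\delta j_t$, then $P=P^\circ$ and $(\tilde w_a,q_t)\in U$.

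To prove this, take any sequence of such rounds with $\delta\to0$ and $t_0\to\infty$. The list $P$ lies in $B$, since either $D$ is empty or $m=1$. The indices of $B$ converge to $w_B$, so every limit point $(v,q,P)$ of $(\tilde w_a,q_t,P)$ belongs to $\mathcal E$. Thus $J(v)\ge J(v^*)>0$, which gives the first assertion.

Under the extra hypothesis, $J_t(\tilde w_a)\le J_t(v^*)+\delta j_t$. Dividing by $\tau j_t$ and using lower semicontinuity of $\mathrm{kl}$ gives $J(v)\le J(v^*)$. By (B3) the limit is $(v^*,q^\circ,P^\circ)$. This proves the claim.

Put $L=3n+1+2C_2$, and call round $t$ *wild* if $J_t(\tilde w_a)>I_t+L\log j_t$. Suppose that $a$ is displayed in a regular round $t<\sigma$ which is not wild, and let $s=r^\circ\cdot\tilde w_a-h$.

If $s>0$, the segment from $\mu_a$ to $\tilde w_a$ enters $H$ within a fraction $1/(1+s)$ of its length. Convexity and $J_t(\mu_a)=0$ then give $J_t(\tilde w_a)\ge(1+s)I_t$. So in all cases $s\le C\log j_t/j_t$.

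By the claim, $P=P^\circ$ and (7) applies. By (6), $g(\tilde w_a;q_t,P^\circ)\ge-Ct^{-\gamma}$. We conclude that
$$a\text{ is last, after }P^\circ,\quad\text{and}\quad|q_t-q^\circ|\le C\log j_t/j_t.\tag{8}$$

It remains to exclude wild rounds. Let $p_t$ be the probability, given the past, that round $t$ increases $M$. We show that for $t<\sigma$,
$$p_t\ge j_t^{-2n}e^{-I_t}.\tag{9}$$

Write $j=j_t$, and let $v_t$ minimise $J_t$ on $H$. Since $I_t\le Cj$, the coordinates of $v_t$ are bounded away from $0$ and $1$, and $J_t$ is $Cj$-Lipschitz near $v_t$. Consider three independent events:

- $\tilde w_a\in v_t+[1/j,2/j]^n$. This has probability at least $cj^{-n}e^{-I_t}$ by Lemma B.1(c).
- $|q_t-q^\circ|\le c/j$, with $c$ small. This has probability at least a constant times $j^{-(n-1)}$.
- The indices of $B$ satisfy (5). This has probability at least $1/2$.

On these events $g(\tilde w_a;q_t,P^\circ)\ge1/(2j)$. By (6), the displayed list cannot lie entirely in $B$. Its first advert outside $B$ is examined with probability bounded below, which proves (9).

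By Lemma B.1(b), (9), (I3) and (I4), a round $t<\sigma$ is wild with conditional probability at most
$$j_t^{\,n+1-L}e^{-I_t}\le j_t^{-2C_2}p_t\le Cp_t\max\{(\log t_0)^{C_2},M_t\}^{-2}.$$
Now $p_t$ is the conditional mean of $M_{t+1}-M_t$. So the expected number of wild rounds before $\sigma$ is at most
$$C\sum_{i\ge0}\max\{(\log t_0)^{C_2},i\}^{-2}=o(1).$$
We discard the event that there is one. Then (8) holds at every display of $a$ before $\sigma$.

### C.4 The Belief about $a$

Index the examinations of $a$ by the current value $j$ of $j_t$. At each one, condition on the past, the context, the indices and the fact that $a$ is examined. Whether the round is regular or wild is then known, and martingale increments in discarded cases are set to zero.

Put $\phi=r^\circ\cdot(\mu_a-w_a)$. By (8), (I1) and (I3), the quantities in (3) satisfy
$$r=r^\circ+O(\log j/j),\qquad p-\pi=\phi+O(\log j/j).$$
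Hence (2) and (3) give
$$\mu_a'-\mu_a=(-G_j\phi+\xi_j)/j.\tag{10}$$
Here $\xi_j$ is a bounded martingale difference plus $O(\log j/j)$. By (I2), $G_j$ is within $O(\delta)+o(1)$ of the positive vector $G$ given by
$$G_x=\frac{\bar\mu_x(1-\bar\mu_x)}{\bar p(1-\bar p)},\qquad\bar p=r^\circ\cdot\bar\mu .$$

By the martingale bound, the partial sums of $\xi_j$ are $O(j^{3/4})$. Initially $\phi=O(1/j_{t_0})$ by (B2). Take the inner product of (10) with $r^\circ$ and apply Lemma B.2 with $K=r^\circ\cdot G$. This gives $|\phi|\le Cj^{-2\gamma}$.

Summing (10), with summation by parts for the $\xi_j$, shows that $\mu_a$ stays within $O(j_{t_0}^{-2\gamma})$ of $\bar\mu$. It also shows that $\mu_a$ converges if $\sigma=\infty$.

By (3), $\mathbb Ez=r^\circ+O(j^{-2\gamma})$. The martingale bound then gives $N_a/j=r^\circ+O(j^{-2\gamma})$. Thus (I2) holds for all $t\le\sigma$.

### C.5 The Beliefs about $B$

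Couple each round with a *shadow round* in which SEQ may use only $B$. The two rounds share the context, indices, topic, potential clicks and update randomness. Their lists agree up to the first advert outside $B$. They therefore give the same update unless the real round increases $M$.

For $t<\sigma$, the shadow list equals $S(q_t)$ with conditional probability $1-o(1)$, by (6) and the absence of ties in (B1). When $\mu_B=w_B$, the vector $\tilde q$ is the true conditional law of the topic. By continuity, the shadow increment of $N_B$ has conditional mean $\bar n+o(1)$. The martingale bound and (I4) give $N_B/t=\bar n+o(1)$ for $t\le\sigma$.

Let $\bar F=\int F(q,S(q))\,\nu(dq)$, a matrix on the coordinates of $B$. We check that it is positive definite. Suppose that $v^\top\bar Fv=0$, and fix $b\in B$. By (B1), $S(q)$ equals a fixed list $(b_1,\dots,b_m)$ containing $b$ on some open set of $q$. On this set every response probability has zero derivative in the direction $v$.

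These derivatives are linear in $q$, so they vanish at each vertex. Thus $\prod_{l\le i}(1-w_{b_l,x})$ has zero derivative for all $i$ and $x$. Induction on $i$ gives $v_{b_i,x}=0$. Since $b$ was arbitrary, $v=0$.

Put $\Lambda=\mathrm{diag}(w_{b,x}(1-w_{b,x})/\bar n_{b,x})$ and $u_t=\Lambda^{-1/2}(\mu_B-w_B)$. By (2), (4) and (I1),
$$u_{t+1}=u_t+(-K_tu_t+\xi_t)/t,\qquad K_t=\Lambda^{1/2}\bar F\Lambda^{1/2}+O(\delta)+o(1).$$
Here $\xi_t$ is the sum of a bounded martingale difference, a term $O(1/t)$, and a bounded term which vanishes unless $M$ increases. Its partial sums are $O(t^{3/4})$, by the martingale bound and (I4). Lemma B.2 gives $|u_t|\le Ct^{-2\gamma}$. Thus (I1) holds for all $t\le\sigma$.

### C.6 The Dominated Adverts

This step is needed only when $m=1$. Fix $d\in D$ and suppress its label. We show that for every $t<\sigma$ it is displayed at most $(\log t)^C$ times up to and including round $t$. Its belief need not converge for this.

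By (B1) and (6), there is a constant $\kappa>0$ such that each display before $\sigma$ has $q_t\cdot\tilde w\ge q_t\cdot w+2\kappa$. Call a display *overrated* if $q_t\cdot\mu\ge q_t\cdot w+\kappa$, and *lucky* otherwise.

At a lucky display, some $x$ has both $q_{t,x}\ge\kappa/n$ and $\tilde w_x-\mu_x\ge\kappa/n$. By (5), $N_x\le C\log t$. On the other hand, (3) shows that each display with $q_{t,x}\ge\kappa/n$ raises $N_x$ by an amount whose conditional mean is at least $q_{t,x}\min(\pi,1-\pi)\ge c$.

By Azuma's inequality, outside an event of probability $o(1)$, the first $i$ such displays raise $N_x$ by at least $ci/2$, for every $i\ge\log t_0$. Hence there are at most $C\log t$ lucky displays up to round $t$.

For the overrated displays we use the potential $\Psi=\sum_x\log(N_x/\beta_x)\ge0$. A display changes it by
$$\sum_x\big[\log(1+z_x/N_x)-(1-y)\log(1+z_x/\beta_x)\big]\le Y+\tfrac12\sum_x(1-y)z_x^2/\beta_x^2,$$
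where
$$Y=\sum_x\Big[\frac{z_x}{N_x}-\frac{(1-y)z_x}{\beta_x}\Big]=\sum_x\frac{z_x(y-\mu_x)}{\beta_x}.$$

For $z\in[0,1]$ and $s$ bounded away from zero, $z^2/s^2\le C(1/s-1/(s+z))$. So the sums over all displays of $z_x^2/N_x^2$, of $(1-y)z_x^2/\beta_x^2$, and hence of $Y^2$, are bounded by a constant. By Doob's inequality, outside an event of probability $o(1)$, the martingale $\sum(Y-\mathbb EY)$ over the overrated displays never exceeds $\log\log t_0$.

Write $\bar N=\sum_xN_x$. At an overrated display, (3) gives
$$\mathbb EY=\frac{\pi-p}{p(1-p)}\sum_x\frac{q_{t,x}\mu_x}{N_x}\le-\frac{\kappa}{\bar N}.$$

The lucky displays up to round $t$ raise $\Psi$ by at most $C\log\log t$ in total. Indeed, $N_x$ is at least its prior value plus the earlier lucky increments, and with this lower bound the terms $\log(1+z_x/N_x)$ telescope.

Since $\Psi\ge0$, the sum of $1/\bar N$ over the overrated displays is therefore at most $C\log\log t$. The same holds over the lucky displays, because there are at most $C\log t$ of them and each display adds one to $\bar N$.

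The sum of $1/\bar N$ over all displays is at least the increase in $\log\bar N$. So $\bar N\le(\log t)^C$, with $C$ independent of $c_1$, $C_1$ and $C_2$.

### C.7 Closing the Induction

By the first assertion of the claim, (5) and (I2), advert $a$ is displayed before $\sigma$ only when $j_t\le C\log t$. So for large $C_1$ the upper bound in (I3) holds for all $t\le\sigma$. Together with Section C.6, this gives (I4) for all $t\le\sigma$ if $C_2$ is large.

Suppose that $\sigma<\infty$. The only remaining possibility is $j_\sigma<c_1\log\sigma$. Since $c_1\le1/2$ and $j_\sigma\ge\log t_0-O(1)$, this forces $\sigma\ge2t_0$. For small $c_1$, (9) gives
$$p_t\ge e^{-Cj_\sigma}\ge\sigma^{-1/8}\qquad\text{for all }t_0\le t<\sigma.$$
The martingale bound then gives $M_\sigma\ge\sigma^{7/8}/2-\sigma^{3/4}$, which contradicts (I4). Hence $\sigma=\infty$ with probability $1-o(1)$.

### C.8 The Conclusions

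Part (i) follows from (I3) and (8). Part (ii) follows from (I1), (I2) and Section C.4, since all the counts involved tend to infinity.

For (iii), the displayed list differs from $S(q_t)$ only in one of three cases:

- an advert of $D$ is displayed;
- $q_t$ is within $C\log\log t/\log t$ of $q^\circ$;
- some choice of SEQ on $B$ at $q_t$ is won by a margin of at most $Ct^{-\gamma}$.

The first case occurs in $o(T)$ rounds by (I4). In the other two, $q_t$ lies in sets which decrease to $\nu$-null sets. The strong law of large numbers gives (iii).

For (iv), only rounds in which $a$ is examined affect the likelihood ratio. Those before $t_0$ contribute a finite positive factor. By (8), examination $j$ contributes the likelihood ratio of two Bernoulli laws whose means are bounded away from $0$ and $1$ and differ by
$$r_{P^\circ}(q_t)\cdot(w_a'-w_a)=O(\log j/j).$$
Its logarithm has conditional mean and variance $O(\log^2j/j^2)$, which is summable.

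Set the term to zero whenever (8) fails. The resulting series converges almost surely, by the $L^2$ martingale convergence theorem. On our event it equals the log likelihood ratio accumulated from round $t_0$. □

## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Let $v^*$ be the minimiser of the strictly convex function $J$ on $H$, so that $(v^*,q^\circ,P^\circ)\in\mathcal E$. Take any $(v,q,P)\in\mathcal E$ with $J(v)\le J(v^*)$. Then $r^\circ\cdot v\le h$, since otherwise moving towards $\bar\mu$ would give a cheaper point of $H$.

Call the $n$ adverts $b_1,\dots,b_n$. By (1), $v\le\sum_i\theta_iw_{b_i}$ coordinatewise, for some positive $\theta_i$ summing to one. With $r=r_P(q)$,
$$\max_{b\in B\setminus P}r\cdot w_b\le r\cdot v\le\sum_i\theta_i\,r\cdot w_{b_i}.$$
So all the $b_i$ tie for the maximum. There are no ties before the last slot, so $P=P^\circ$. The vector $r$ is normal to $\Sigma$, so $r=r^\circ$ and $q=q^\circ$. Then $v\in H$, and hence $v=v^*$. □

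### D.2 Proof of Theorem 5.2

Take $0<h<\epsilon/(3m)$ and an interior $r^\circ$ with $\sum_{x<n}r^\circ_x=h/2$. Start with the $n$ adverts
$$w_{b_i}=h\big(e_i+(1-r_i^\circ)\mathbf 1\big),\qquad\text{for which}\quad r\cdot w_{b_i}=h(1+r_i-r_i^\circ).$$
Their weights lie in $(0,2h)$. They are affinely independent, lie in the hyperplane $r^\circ\cdot v=h$, and have centroid $h\mathbf 1$. Advert $b_i$ is uniquely best at and near $r=e_i$.

Add $k-n-m$ further adverts one at a time. If $b$ is currently best at $e_1$, the next has weights $w_b+\eta(e_1-(1-\eta)\mathbf 1)$. It beats $b$ exactly where $r_1>1-\eta$. For small enough $\eta>0$, its weights lie in $(0,2h)$, its value at $r^\circ$ is below $h$, and every earlier advert remains uniquely best somewhere.

Complete $B$ with $m-1$ adverts having constant weight vectors, with distinct values in $(2h,3h)$. These always form $P^\circ$. Condition (B1) now holds with $D$ empty, and every list from $B$ has click through rate below $3mh<\epsilon$.

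Set $w_{a,x}=1-\epsilon/2$ for $x<n$. We can choose $w_{a,n}\in(0,1)$ so that $\bar p=r^\circ\cdot w_a$ is below $h$ and as close to it as we wish. Put $\bar\mu=\bar p\mathbf 1$. Since $h\mathbf 1\in H$, Pinsker's inequality shows that $J(v)\le\min_HJ$ implies
$$|v-\bar p\mathbf 1|^2\le\mathrm{kl}(\bar p,h)/(2\min_xr_x^\circ).$$
For $\bar p$ close to $h$, this closed ball lies in the open set $\Sigma+\mathbb R\mathbf 1$. Lemma 5.1 gives a blind spot.

Under a small change of all the weights, the hyperplane through the $w_{b_i}$ moves continuously, and so do $r^\circ$, $h$ and $\bar p$. Every condition used above then continues to hold. This gives the open set.

For small $\epsilon$ and weights in this set, Theorem 4.2(iii) shows that with positive probability
$$\lim R_T/T\ge(1-\epsilon)\int(1-q_n)\,\nu(dq)-\epsilon>0.$$
As $R_T\ge0$, Fatou's lemma gives the last assertion. □

### D.3 Proof of Theorem 5.3

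**Condition (B1).** Fix $a$. For $b\ne a$, consider
$$\max_q\Big[q\cdot w_b-\max_{b'\ne a,b}q\cdot w_{b'}\Big].$$
This is almost surely non-zero, because it increases strictly as $w_b$ moves in the direction $\mathbf 1$. Put $b$ in $B$ if it is positive, and in $D$ otherwise.

Adverts in $D$ never attain the maximum over $\mathcal A\setminus\{a\}$. Almost surely, ties occur only on a $\nu$-null set. So (B1) holds almost surely, for every choice of $a$.

**A local configuration.** For a positive vector $s$ with small entries, introduce coordinates $\zeta$ by $w_x=1-s_x\zeta_x$. Parametrise contexts by $\theta\in\Delta$, with $q_x\propto\theta_x/s_x$. The best advert for $q$ is then the one which minimises $\theta\cdot\zeta$. For small $\eta>0$ consider the points
$$\zeta^{(i)}=\mathbf 1+\tfrac12\big(\tfrac1n\mathbf 1-e_i\big)\quad(i=1,\dots,n),\qquad\zeta^{(0)}=(1+\eta)\mathbf 1+\tfrac34(e_2-e_1).$$
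The points $\zeta^{(1)},\dots,\zeta^{(n)}$ form a simplex with centroid $\mathbf 1$ and uniform normal, and all their entries exceed $1/2$.

Fix an interior $\theta'$ near $e_1$ with $\theta'\cdot\zeta^{(0)}<1/2$. Fix a cube $Q=[0,C]^n$ containing all these points in its interior. Take it so large that every non-negative $\zeta\notin Q$ has $\theta\cdot\zeta>2$, both for $\theta=\theta'$ and for $\theta$ near uniform.

Let $E_s$ be the event that $Q$ contains exactly $n+1$ adverts, one within distance $\rho$ of each of the points. Here $\rho$ is fixed and much smaller than $\eta$. On $E_s$, let $a$ be the advert near $\zeta^{(0)}$. It is uniquely best near $\theta'$.

The other $n$ adverts lie in a hyperplane $\theta^\circ\cdot\zeta=h'$, with $\theta^\circ$ near uniform and $h'$ near one. They are best at $\theta^\circ$, so they belong to $B$. The number $\bar\zeta=\theta^\circ\cdot\zeta_a$ satisfies $h'<\bar\zeta<h'+2\eta$. Hence (B2) holds with $\bar\mu=\mathbf 1-\bar\zeta s$.

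In these coordinates $J$ is a positive multiple of
$$\Phi(\zeta)=\sum_x\frac{\theta_x^\circ}{s_x}\,\mathrm{kl}(s_x\bar\zeta,\,s_x\zeta_x).$$
We use the standard bounds
$$\frac{(p-p')^2}{2\max(p,p')}\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.$$
The upper bound gives $\Phi(h'\mathbf 1)\le C\eta^2$, and $h'\mathbf 1$ corresponds to a point of $H$. The lower bound then shows that $J\le\min_HJ$ implies $|\zeta-\mathbf 1|\le C\eta$, with $C$ independent of $s$.

For small $\eta$, every such $\zeta$ lies in the relative interior of the simplex plus $\mathbb R\mathbf 1$. This is (1) with $u=s$. So on $E_s$ advert $a$ has a blind spot.

**Many scales.** Near zero, the density of $1-w_{b,x}$ at $y$ is asymptotic to $cy^{\beta-1}$ for some $\beta>0$. Fix distinct interior points $\omega^1,\dots,\omega^{l}$ of $\Delta$, and set $s^i_x=k^{-\omega^i_x/\beta}$.

Then $\prod_x(s_x^i)^\beta=1/k$. At scale $s^i$, the expected number of adverts with $\zeta$ in a measurable set $O\subseteq Q$ therefore tends to $c^n\int_O\prod_x\zeta_x^{\beta-1}d\zeta$.

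For $i\ne i'$, a given advert lies in the cubes of both scales with probability
$$O\big(k^{-\sum_x\max(\omega_x^i,\,\omega_x^{i'})}\big)=o(1/k).$$
By the Poisson limit for multinomial counts, the events $E_{s^1},\dots,E_{s^l}$ are asymptotically independent. They have a common limiting probability $c_0>0$ which does not depend on $l$. The probability that none occurs tends to $(1-c_0)^l$. Since $l$ is arbitrary, the first assertion follows.

On such a catalogue, Theorem 4.2(iii) shows that with positive probability
$$R_T/T\to\int\Big(q\cdot w_a-\max_{b\in B}q\cdot w_b\Big)^+\nu(dq)>0.$$
Fatou's lemma completes the proof. □
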